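\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbf{F}_{\pm}}
\newcommand{\Q}{\mathbf{Q}_{\pm}}
\newcommand{\U}{\mathrm{U}_d}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\lo}{\underline{\varphi}}
\newcommand{\hi}{\overline{\varphi}}

\begin{document}

\begin{center}
{\Large Sharp interior estimates for center-outward distribution functions in non-convex domains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\PP$ be a compactly supported probability on $\R^d$, $d\ge2$, with a bounded density. Suppose that the density is bounded below on a ball of radius $\delta$ whose center-outward ranks stay away from the origin. We prove that the center-outward distribution function and its inverse have H\"older constants at most $\exp(C\delta^{-\kappa_d})$ at the center of the ball and at its rank. Here $\kappa_2=1/4$ and $\kappa_d=1-1/\lceil d/2\rceil$ for $d\geq3$. If the density is H\"older continuous on the ball, the derivatives obey the same bound. The exponent is optimal in every dimension: for each small $\delta$ we construct a uniform distribution on a smooth non-convex domain, depending on $\delta$, for which both derivatives exceed $\exp(c\delta^{-\kappa_d})$. As a consequence, estimating a quantile at distance at least $\delta$ from the boundary, with error below $\delta/2$, can require $\exp(c\delta^{-\kappa_d})$ observations.
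\end{abstract}

\section{Introduction}

The center-outward distribution function $\F$ of a probability $\PP$ on $\R^d$ is the gradient of a convex function that transports $\PP$ to the spherical uniform law on the unit ball. Its inverse is the center-outward quantile function $\Q$. These maps were introduced by \citet{CGHH} and \citet{HBCM} as a basis for multivariate ranks and quantiles. Their regularity is what makes quantile contours well behaved and their empirical versions uniformly consistent.

Continuity was proved by \citet{Fig18} for probabilities supported on all of $\R^d$, and by \citet{BGH} for convex supports. \citet{BG} removed the convexity assumption. They consider densities that are bounded above and below on bounded subsets of $\X=\operatorname{int}(\operatorname{supp}\PP)$. Their Theorem~2.1 shows that $\F$ is continuous in $\X$, and that away from the median it is a homeomorphism onto its image, or a diffeomorphism if the density is smooth. The proof is by contradiction and gives no estimate. The lack of convexity enters through an Alexandrov-type inequality, their Lemma~4.7, whose constant depends on the distance $\delta$ to $\partial\X$.

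We ask how far this theorem can be made quantitative. How large can the derivatives of $\F$ and $\Q$ be at distance $\delta$ from the boundary of an arbitrary support? For transport between bounded convex domains with densities bounded above and below, the global H\"older estimates of \citet{Caf92b} lead to bounds that are polynomial in $1/\delta$. One might hope for the same here. The answer is instead a stretched exponential, with exponent
\begin{equation}\label{kappa}
\kappa_2=\frac14,\qquad \kappa_d=1-\frac{1}{\lceil d/2\rceil}\quad (d\geq 3).
\end{equation}
For $d=2,3,4,5,6,7$ its values are $\frac14,\frac12,\frac12,\frac23,\frac23,\frac34$. We work under the following quantitative condition, in which $\lambda,\Lambda,\tau>0$, $R\geq1$ and $0<\delta\leq1/2$.

\medskip
\noindent\emph{Assumption \textbf{B} at $x_0$: $\PP$ has a density $p\leq\Lambda$ that vanishes outside $R\,\B_d$, and}
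\[
p\geq\lambda\quad\text{\emph{and}}\quad|\F|\geq\tau\qquad\text{\emph{a.e.\ in }}x_0+\delta\B_d .
\]
The last inequality keeps the ball away from the median. Our results are the following.
\begin{enumerate}
\item Under Assumption \textbf{B}, the H\"older constants of $\F$ at $x_0$ and of $\Q$ at $\F(x_0)$ are at most $\exp(C\delta^{-\kappa_d})$. So are the derivatives, if $p$ is H\"older continuous on the ball (Theorem~\ref{upper}).
\item For each small $\delta$ there is a uniform distribution, satisfying Assumption \textbf{B} with fixed $\lambda,\Lambda,\tau,R$, for which both derivatives exceed $\exp(c\delta^{-\kappa_d})$. Its support is diffeomorphic to a ball (Theorem~\ref{lower}).
\item Under Assumption \textbf{B}, locating the quantile $x_0$ from its rank within $\delta/2$ can require $\exp(c\delta^{-\kappa_d})$ observations, whatever the estimator (Corollary~\ref{sample}).
\end{enumerate}

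Section~\ref{sec:main} states the two theorems and compares them with earlier work. Section~\ref{sec:cons} derives the bound on the sample size and a version for transport between uniform distributions. The theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Definition of the center-outward maps.}

Let $\B_d$ be the open unit ball of $\R^d$, $d\geq2$, and let $a_d$ be the area of its boundary. The spherical uniform law $\U$ has density $a_d^{-1}|u|^{1-d}$ on $\B_d$. Let $\PP$ have a density $p$ that vanishes outside $R\,\B_d$. By \citet{McC} there is a convex function $\psi$ on $\B_d$, unique up to a constant, with $\nabla\psi\sharp\U=\PP$. We call it the quantile potential of $\PP$. It is $R$-Lipschitz. We extend it by continuity to $\bar\B_d$ and by $+\infty$ elsewhere, and we put
\[
\varphi=\psi^*,\qquad \F=\nabla\varphi,\qquad \Q=\nabla\psi ,
\]
where $*$ is the Legendre transform. Then $\partial\varphi(\R^d)\subset\bar\B_d$, and $u\in\partial\varphi(x)$ if and only if $x\in\partial\psi(u)$.

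The Monge--Amp\`ere measure of a convex function $w$ is $\mu_w(A)=\ell_d(\partial w(A))$. Its absolutely continuous part has density $\det D^2w$. Since $\F\circ\Q$ is the identity a.e.,
\begin{equation}\label{MA}
\mu_\varphi(A)=a_d\int_Ap\,|\F|^{d-1}\qquad\text{for every Borel set }A\subset\R^d ;
\end{equation}
see \citet[Lemma~4.1]{BG}.

\subsection{Notation.}

We write $\ell_n$ for Lebesgue measure on $\R^n$, with $\ell_0(\R^0)=1$. The canonical basis is $e_1,e_2,\dots$, and $\|\cdot\|$ is the operator norm. For a convex set $K$ containing the origin, $K^\circ$ is its polar and $K^s=K\cap(-K)$. The convex hull is denoted by $\operatorname{co}$. When $\R^d$ is split as $\R^k\times\R^m$, we write $x=(y,z)$ and $\pi x=y$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\delta$. We write $A\asymp A'$ for $cA'\leq A\leq CA'$.

\section{Sharp interior estimates}\label{sec:main}

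The first theorem makes no assumption on the shape of the support.

\begin{Theorem}\label{upper}
Let $\PP$ satisfy Assumption \textbf{B} at $x_0$. There are $C>0$ and $\gamma_0\in(0,1)$, depending only on $d,\lambda,\Lambda,\tau,R$, such that the following holds with $L=\exp(C\delta^{-\kappa_d})$.
\begin{enumerate}
\item The potential $\varphi$ is differentiable at $x_0$, and $u_0=\F(x_0)$ satisfies $1-|u_0|\geq\delta^d/C$. Whenever $|x|\leq R$ and $u\in\partial\varphi(x)$,
\begin{equation}\label{holder}
|u-u_0|\leq L|x-x_0|^{\gamma_0},\qquad |x-x_0|\leq L|u-u_0|^{\gamma_0}.
\end{equation}
\item If moreover $p\in\mathcal C^{0,\gamma}(x_0+\delta\B_d)$ for some $\gamma\in(0,1)$, then $\F$ is a $\mathcal C^1$ diffeomorphism near $x_0$ and
\[
\|D\F(x_0)\|+\|D\Q(u_0)\|\leq L .
\]
Here $C$ depends also on $\gamma$ and on the H\"older seminorm of $p$ on that ball.
\end{enumerate}
\end{Theorem}

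Our main result is the matching example.

\begin{Theorem}\label{lower}
There are $c,\delta_0,R>0$, depending only on $d\geq2$, with the following property. For each $\delta\in(0,\delta_0)$ there is an open set $\X$ of volume one, with $4\delta\B_d\subset\X\subset R\,\B_d$ and with closure diffeomorphic to $\bar\B_d$, whose uniform distribution satisfies the following.
\begin{enumerate}
\item Assumption \textbf{B} holds at every point of $3\delta\B_d$, with $\lambda=\Lambda=1$ and $\tau=1/4$.
\item Put $u_*=\F(0)$. There are $0<t_1\leq t_2\leq\exp(-c\delta^{-\kappa_d})$ such that
\[
|\Q((1-t_1)u_*)|=\delta,\qquad |x|\geq\tfrac12\quad\text{for all }x\in\partial\psi((1-t_2)u_*).
\]
\item At some point $\bar x\in\delta\B_d$,
\[
\min\big\{\|D\F(\bar x)\|,\ \|D\Q(\F(\bar x))\|\big\}\geq\exp(c\delta^{-\kappa_d}).
\]
\end{enumerate}
\end{Theorem}

By part 2, an exponentially small change of rank moves the quantile by a distance of order one. Hence $\kappa_d$ cannot be lowered in the second inequality of \eqref{holder}, whatever fixed H\"older exponent is used. By part 3, it cannot be lowered for either derivative. We do not claim that the first inequality of \eqref{holder} is sharp. The domain depends on $\delta$, and the curvature of its boundary is not controlled.

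The interior regularity theorems of \citet{Caf92a}, \citet{FK} and \citet{CF} allow non-convex domains, but do not determine how the estimates depend on $\delta$. Estimates up to a non-convex boundary are known under additional assumptions. \citet{AC} and \citet{MR} treat convex domains with convex holes, \citet{HL} treat polygons, and \citet{CLW} and \citet{MO} treat perturbative settings. \citet{McR} study the discontinuity set of a map onto a non-convex target. The behavior at the median, which we exclude, is studied by \citet{WL}. To our knowledge, neither the upper bound nor any superpolynomial lower bound in $1/\delta$ was known, even for uniform reference measures. An exponentially small modulus of convexity does appear in the classical planar estimate of \citet{Heinz}. That estimate concerns local solutions, with no convexity condition on the gradient image.

Informally, the exponent arises as follows. In the worst case $\varphi$ is almost affine along a $k$-dimensional disc through $x_0$ whose radius is of order one. Only a fraction $\delta^k$ of this disc is known to lie in the support. When $k<d/2$, this forces the sections of $\varphi$ to shrink along the disc by a relative amount $\delta^{k/(k+1)}$ each time their height is divided by four. In the borderline case $k=d/2$ the average rate is $\delta^{k/(2k+2)}$. This is faster, so it matters only in the plane.

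The role of $d/2$ goes back to \citet{Caf93}, and its connection with the volume of sections is used by \citet{Moo}. For $d\geq3$, one of our two barriers is a variant of the singular solutions of \citet{Pog} and \citet{Caf93}. The main new steps are Lemma~\ref{key}, which gives the rate of shrinking, and Lemma~\ref{G}, which gives a barrier shrinking at that rate.

\section{Consequences}\label{sec:cons}

\subsection{Sample size in the Glivenko--Cantelli theorem.}

Corollary~3.1 of \citet{BG} gives uniform consistency of empirical quantiles on compact subsets of $\F(\X)\setminus\{0\}$. The next result shows that the required sample size is not bounded by any polynomial in the inverse distance to the boundary and the inverse accuracy, uniformly over supports. The obstruction applies to every estimator.

\begin{Corollary}\label{sample}
There are $c,R>0$, depending only on $d$, such that the following holds for all small $\delta$. There are a rank $u_*$ and two uniform distributions $\PP_1,\PP_2$, with quantiles $x_1,x_2$ at $u_*$, such that $\PP_i$ satisfies Assumption \textbf{B} at $x_i$ with $\lambda=1$, $\Lambda=2$, $\tau=1/4$, and
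\[
\max_{i=1,2}\PP_i^{\otimes n}\big(|\hat x_n-x_i|\geq\delta/2\big)\geq\tfrac14
\]
for every estimator $\hat x_n$ based on $n\leq\exp(c\delta^{-\kappa_d})$ independent observations.
\end{Corollary}

\begin{proof}
Take $\PP_1$, $u_*$ and $t_1$ from Theorem~\ref{lower}, and let $\F,\Q$ be the maps of $\PP_1$. Let $\PP_2$ be $\PP_1$ conditioned on $\{|\F|<1-t_1\}$. This event has probability $1-t_1$. For small $\delta$ it contains $3\delta\B_d$, because $1-|\F|\geq\delta^d/C$ there by Theorem~\ref{upper}.

Conditioning $\U$ on $(1-t_1)\B_d$ is the same as dilating it by $1-t_1$. So the quantile function of $\PP_2$ is $u\mapsto\Q((1-t_1)u)$, and its distribution function equals $\F/(1-t_1)$ $\PP_2$-a.e. Thus $x_1=0$, $|x_2|=\delta$, and Assumption \textbf{B} holds as stated.

We conclude by Le Cam's two-point argument. The events $\{|\hat x_n-x_i|<\delta/2\}$ are disjoint, and the total variation distance between $\PP_1^{\otimes n}$ and $\PP_2^{\otimes n}$ is at most $nt_1$. The two error probabilities therefore add up to at least $1-nt_1$. This is at least $1/2$ after decreasing $c$.
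\end{proof}

\subsection{Transport between uniform distributions.}

The phenomenon does not come from the singularity of $\U$. It is already present in the interior regularity theorem of \citet{Caf92a}.

\begin{Corollary}\label{unif}
For an open set $\X\subset R\,\B_d$ of volume one, let $\mathbf T_\X$ be the optimal transport map from the uniform distribution on $\X$ to normalized Lebesgue measure on $\B_d$. If $R$ is large enough in terms of $d$, then for all small $\delta$
\[
\log\,\sup\big\{\|D\mathbf T_\X(x)\|:\ \X\text{ as above},\ x+\delta\B_d\subset\X\big\}\asymp\delta^{-\kappa_d},
\]
with constants depending only on $d$ and $R$.
\end{Corollary}

\begin{proof}
Sections~\ref{sec:upper} and~\ref{sec:lower} use two facts about the reference measure. The first is that it is concentrated on $\B_d$, with density between $c$ and $C|u|^{1-d}$. This remains true. The second is \eqref{MA}, which is used to bound the density of $\mu_\varphi$ and its H\"older norm. That density is now $\ell_d(\B_d)\,p$, so the same bounds hold without any condition on $|\mathbf T_\X|$. Both proofs therefore apply.
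\end{proof}

\section{Proof of Theorem~\ref{upper}}\label{sec:upper}

We call a convex function $w:\R^n\to[0,\infty]$ \emph{admissible} if $w(0)=0$ and $\{w\leq t\}$ is a compact neighborhood of $0$ for every $t>0$. By convexity, $t^{-n}\ell_n\{w\leq t\}$ is then nonincreasing. We use the following standard facts.

\begin{itemize}
\item By John's lemma, a convex body in $\R^n$ contains an ellipsoid whose dilate by $n$ about its center contains the body. For a symmetric body the ellipsoid is centered at $0$. It follows that $\ell_n(K)\ell_n(K^\circ)\asymp1$ for symmetric $K$. Applying this to $\operatorname{co}(K\cup-K)$, whose volume is comparable to that of $K$, gives $\ell_n(K)\ell_n((K^\circ)^s)\asymp1$ whenever $0\in\operatorname{int}K$.

\item If $w$ and $w^*$ are admissible, then $h\{w^*\leq h\}^\circ\subset\{w\leq h\}\subset2h\{w^*\leq h\}^\circ$. The first inclusion holds because $hu/w^*(u)\in\{w^*\leq h\}$ when $h<w^*(u)<\infty$, and the second is Young's inequality. Hence
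\begin{equation}\label{dual}
\ell_n(\{w\leq h\}^s)\,\ell_n\{w^*\leq h\}\asymp h^n .
\end{equation}

\item For a symmetric convex body $K\subset\R^k\times\R^m=\R^d$,
\begin{equation}\label{fiber}
\ell_d(K)\geq2^{-d}\,\ell_k(\pi K)\,\ell_m(K\cap\{y=0\}).
\end{equation}
Indeed, every fiber over $\frac12\pi K$ contains a translate of the central fiber dilated by $\frac12$.

\item Caffarelli's interior estimates \citep{Caf90a,Caf90b,Caf91}; see also \citet[Chapter~4]{Fig17}. Let $T$ be a convex body lying between two concentric balls of radii $1$ and $d$. Let $w$ be convex and continuous on $T$, with $\min w=w(0)=0$ and $w=1$ on $\partial T$. Suppose that $a\ell_d\leq\mu_w\leq C_0a\ell_d$ in $\operatorname{int}T$ for some $a>0$. Then $a\asymp1$, $c\,\B_d\subset T$, $\|w\|_{\mathcal C^{1,\gamma_0}(c\B_d)}\leq C$, and
\begin{equation}\label{caff}
c|x|^{1+1/\gamma_0}\leq w(x)\leq C|x|^{1+\gamma_0}\quad\text{on }T,
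\end{equation}
where $c,C,\gamma_0$ depend only on $d,C_0$. If the density of $\mu_w$ is H\"older continuous on $c\,\B_d$, then $w$ is $\mathcal C^2$ near $0$ and $C^{-1}I\leq D^2w(0)\leq CI$. In this last bound $C$ depends also on the H\"older exponent and norm.
\end{itemize}

The first lemma improves the usual volume bound for sections. It gains a factor $\eta^{k+1}$ when one slice of the function is close to being homogeneous of degree one.

\begin{Lemma}\label{key}
Let $w$ be admissible on $\R^k\times\R^m=\R^d$. Put $W_t=\{w\leq t\}$ and $V(t)=\ell_m\{z:w(0,z)\leq t\}$. Let $h>0$ and $0<\eta\leq1$, with $\eta=1$ if $m=0$, satisfy
\begin{equation}\label{almost}
V(4h)\geq(1-\eta)4^mV(h).
\end{equation}
Suppose that $\mu_w\geq\lambda_0\ell_d$ on $\operatorname{int}(W_{4h})\cap\{|y|<r\}$, where $0<r\leq\infty$. Then $M=(\pi W_{\eta h})^s$ satisfies
\[
\lambda_0\,\ell_k(M\cap r\B_k)\,\ell_k(M)\,V(h)^2\leq C(d)\,\eta^{k+1}h^d .
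\]
\end{Lemma}

Note that \eqref{almost} always holds for $\eta=1$.

\begin{proof}
Constants in this proof depend only on $d$.

\emph{(a) Reduction.} It suffices to find a point $x=(0,z_*)$ and a symmetric convex body $\Pi$ such that $x+\Pi\subset W_{4h}$ and
\begin{gather}
w(x+v)+w(x-v)-2w(x)\leq C\eta h\quad\text{for }v\in\Pi,\label{second}\\
\pi\Pi\supset cM,\qquad \ell_m(\Pi\cap\{y=0\})\geq c\,\eta^{(m-1)/2}V(h).\label{size}
\end{gather}
To see this, subtract from $w$ a supporting affine function at $x$. By \eqref{second}, the difference lies between $0$ and $C\eta h$ on $x+\Pi$. Its subgradients on $x+\frac12\Pi$ therefore belong to $C\eta h\,\Pi^\circ$. With $\Pi'=\Pi\cap\{|y|\leq r\}$ we obtain
\[
\lambda_02^{-d}\ell_d(\Pi')\leq\mu_w(x+\tfrac12\Pi)\leq C(\eta h)^d/\ell_d(\Pi).
\]
By \eqref{fiber} and \eqref{size}, $\ell_d(\Pi')\ell_d(\Pi)\geq c\,\ell_k(M\cap r\B_k)\ell_k(M)\eta^{m-1}V(h)^2$. The conclusion follows because $d-m+1=k+1$.

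If $m=0$, take $x=0$ and $\Pi=M$. Assume from now on that $m\geq1$. Write $w_0=w(0,\cdot)$ and $Z=\{w_0\leq2h\}$. After a volume-preserving linear change of the variable $z$,
\[
\bar z+\rho\bar\B_m\subset Z\subset\bar z+m\rho\bar\B_m,\qquad\rho^m\asymp V(2h)\asymp V(h).
\]
By John's lemma there are $y_1,\dots,y_k\in M$ with $\operatorname{co}\{\pm y_i\}\supset cM$. The set $W_{\eta h}$ has a point above $y_i$ and a point above $-y_i$. We write these two points as
\[
(0,z_i)\pm v_i\in W_{\eta h},\qquad\pi v_i=y_i .
\]
Put also $z_0=0$. Then $w_0(z_i)\leq\eta h$ for $0\leq i\leq k$. Let $\eta_0=\eta_0(d)$ be a small constant, fixed in part (c).

\emph{(b) The case $\eta\geq\eta_0$.} The point $z_i'=\bar z+(\bar z-z_i)/m$ lies in $Z$, and $\bar z=(z_i+mz_i')/(m+1)$. So $x=(0,\bar z)$ satisfies $x\pm v_i/(m+1)\in W_{2h}$. Let $\Pi$ be the convex hull of the vectors $\pm v_i/(m+1)$ and of $\{0\}\times\rho\bar\B_m$. Then $x+\Pi\subset W_{2h}$, and \eqref{second} and \eqref{size} hold.

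\emph{(c) The case $\eta<\eta_0$.} By \eqref{almost} and the monotonicity of $t^{-m}V(t)$,
\begin{equation}\label{Vt}
(1-\eta)(t/h)^mV(h)\leq V(t)\leq(t/h)^mV(h)\qquad(h\leq t\leq4h).
\end{equation}
In particular, the shell $\Sigma=\{h<w_0\leq3h/2\}$ has volume at least $V(h)/4$ if $\eta_0\leq1/6$. For $z\in Z$ and $0\leq i\leq k$ define
\[
D_i(z)=\tfrac12w_0(2z-z_i)+\tfrac12\eta h-w_0(z).
\]
By convexity, $w_0(z)\leq\frac12w_0(2z-z_i)+\frac12\eta h$ for every $z$. Thus $D_i\geq0$. For $h\leq t\leq2h$, the same inequality and \eqref{Vt} give
\[
\ell_m\{w_0\leq t<w_0+D_i\}=V(t)-2^{-m}V(2t-\eta h)\leq C\eta V(h).
\]
Integrating over $t\in[h,2h]$, we get
\begin{equation}\label{Di}
\int_\Sigma\min\{D_i,h/2\}\leq C\eta hV(h).
\end{equation}

Let $Z'=\bar z+(1-\sigma)(Z-\bar z)$. Fix $\sigma=\sigma(d)>0$ so small that
\[
\Sigma'=\Sigma\cap Z'\cap\{|z|\geq\sigma\rho\}
\]
has volume at least $V(h)/8$. Since $Z'+\sigma\rho\bar\B_m\subset Z$, the function $w_0$ is $(Ch/\rho)$-Lipschitz on $Z'+\frac12\sigma\rho\bar\B_m$. Take $\eta_0\leq\sigma^2/4$, put $s=\sqrt\eta\,\rho$, and let
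\[
\Delta_j(z)=w_0(z+se_j)+w_0(z-se_j)-2w_0(z)\geq0\qquad(z\in Z').
\]
On a chord of $Z'$ parallel to $e_j$, the integral of $\Delta_j$ telescopes to two integrals of first differences over intervals of length $s$. It is thus at most $Cs^2h/\rho$. Integrating over the chords gives
\begin{equation}\label{Dj}
\int_{Z'}\Delta_j\leq C\eta hV(h).
\end{equation}

By \eqref{Di} and \eqref{Dj}, there is $z_*\in\Sigma'$ at which $\sum_i\min\{D_i,h/2\}+\sum_j\Delta_j\leq C\eta h$. Choose $\eta_0$ so that this bound is less than $h/2$. Then every $D_i(z_*)$ and $\Delta_j(z_*)$ is at most $C\eta h<h/2$. Relabel the coordinates so that $|\langle z_*,e_m\rangle|\geq\sigma\rho/\sqrt m$. Put $x=(0,z_*)$ and
\[
\Pi=\operatorname{co}\big\{\pm\tfrac12v_i\ (1\leq i\leq k),\ \ \pm(0,z_*),\ \ \pm(0,se_j)\ (1\leq j<m)\big\}.
\]
Then \eqref{size} holds. By convexity it is enough to check \eqref{second} and the inclusion $x+\Pi\subset W_{4h}$ on the listed vectors.

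The point $x\pm\frac12v_i$ is the midpoint of $(0,z_i)\pm v_i$ and $(0,2z_*-z_i)$, so $w(x\pm\frac12v_i)\leq w(x)+D_i(z_*)\leq2h$. For the vector $(0,z_*)$ we have $w_0(0)=0$ and $w_0(2z_*)\leq2w_0(z_*)+2D_0(z_*)\leq4h$. For $(0,se_j)$ the second difference is $\Delta_j(z_*)$, and $z_*\pm se_j\in Z$.
\end{proof}

For the rest of this section $\PP$ satisfies Assumption \textbf{B} at $x_0$, and constants depend on $d,\lambda,\Lambda,\tau,R$. Fix any $u_0\in\partial\varphi(x_0)$ and put
\begin{align*}
f(x)&=\varphi(x_0+x)-\varphi(x_0)-\langle u_0,x\rangle, & T_h&=\{f\leq h\},\\
g(u)&=\psi(u_0+u)-\psi(u_0)-\langle x_0,u\rangle, & S_h&=\{g\leq h\}.
\end{align*}
Then $g=f^*$ and $S_h\subset2\bar\B_d$. The function $f$ is $2$-Lipschitz, and $g$ is $2R$-Lipschitz on its domain $\bar\B_d-u_0$. Moreover,
\begin{equation}\label{bounds}
\mu_f\leq C\ell_d\ \text{ on }\R^d,\qquad\mu_f\geq c\ell_d\ \text{ on }\delta\B_d,\qquad\mu_g\geq c\ell_d\ \text{ on }\B_d-u_0 .
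\end{equation}
The first two bounds come from \eqref{MA}. The third follows from the first, because $A\subset\partial f(\partial g(A))$ for every compact $A\subset\B_d-u_0$.

The first assertion of the next lemma is a quantitative form of Lemma~4.6 of \citet{BG}.

\begin{Lemma}\label{prelim}
We have $1-|u_0|\geq c\delta^d$, and $f,g$ are admissible. There is $h_0=c\delta^d\leq1$ such that, for $h\leq h_0$,
\[
T_h\subset3R\,\bar\B_d\qquad\text{and}\qquad T_h\subset C\delta^{-d}\,T_h^s .
\]
\end{Lemma}

\begin{proof}
Write $u_0=|u_0|e$ with $|e|=1$, and take any $\sigma\in(0,1]$ with $\sigma^2\geq1-|u_0|$. Consider the cone
\[
\Gamma=\{t(e+v):\ 0<t<\delta/2,\ v\perp e,\ |v|\leq\sigma\}.
\]
Let $u\in\partial\varphi(x_0+\Gamma)$, and let $u^\perp$ be its component orthogonal to $e$. Monotonicity of $\partial\varphi$ and the bound $|u|\leq1$ give
\[
1-\sigma^2-\sigma|u^\perp|\leq\langle u,e\rangle\leq1-\tfrac12|u^\perp|^2 .
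\]
Hence $|u^\perp|\leq3\sigma$ and $1-\langle u,e\rangle\leq4\sigma^2$. It follows that $c\delta^d\sigma^{d-1}\leq\mu_f(\Gamma)\leq C\sigma^{d+1}$, which proves $1-|u_0|\geq c\delta^d$. Since $f=g^*$, we deduce that $f(x)\geq c\delta^d(|x|-2R)$. This gives admissibility and the first inclusion.

Lemma~\ref{key}, applied to $g$ with $k=0$ and $\eta=1$, gives $\ell_d(S_h)\leq Ch^{d/2}$. By \eqref{dual}, $\ell_d(S_h)\leq C\ell_d(T_h^s)$. If $x\in\frac12T_h$ and $u\in\partial f(x)$, then
\[
g(u)=\langle u,x\rangle-f(x)\leq f(2x)-2f(x)\leq h .
\]
Thus $\partial f$ maps the set $\frac{\delta}{6R}T_h\subset\delta\B_d$ into $S_h$. By \eqref{bounds}, $\delta^d\ell_d(T_h)\leq C\ell_d(T_h^s)$. Finally, if $x\in T_h\setminus tT_h^s$, John's lemma shows that $\operatorname{co}(T_h^s\cup\{x\})\subset T_h$ has volume at least $ct\,\ell_d(T_h^s)$. So $t\leq C\delta^{-d}$.
\end{proof}

We now apply Lemma~\ref{key} to both $f$ and $g$. This is the step that produces $\kappa_d$.

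\begin{Lemma}\label{descent}
Split $\R^d=\R^k\times\R^m$ orthogonally, with $1\leq k\leq d$, and put $M_h=(\pi T_h)^s$. Suppose that $H\leq h_0$ and $T_H\subset\{|z|\leq\delta/2\}$. For every $c_*\in(0,1)$ there is $h$ such that
\[
H\exp(-C\delta^{-\kappa_d})\leq h\leq H\qquad\text{and}\qquad\ell_k(M_h)\leq c_*\delta^{k(d+1)},
\]
where $C$ depends also on $c_*$.
\end{Lemma}

\begin{proof}
\emph{(a) Two inequalities.} Write $u=(\xi,\zeta)\in\R^k\times\R^m$, and let $M_h'$ be the set $K^s$, where $K$ is the projection of $S_h$ on $\R^m$. The functions
\[
\alpha(h)=\frac{h^m}{\ell_m\{f(0,\cdot)\leq h\}},\qquad\beta(h)=\frac{h^k}{\ell_k\{g(\cdot,0)\leq h\}}
\]
are nondecreasing. The conjugate of $y\mapsto\min_zf(y,z)$ is $g(\cdot,0)$, and the conjugate of $\zeta\mapsto\min_\xi g(\xi,\zeta)$ is $f(0,\cdot)$. So \eqref{dual} gives, for $h\leq H$,
\[
\beta(h)\asymp\ell_k(M_h)\leq C,\qquad\alpha(h)\asymp\ell_m(M_h')\leq C .
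\]
Let $\rho_1,\dots,\rho_k\leq3R$ be the semiaxes of the John ellipsoid of $M_h$. Then
\[
\frac{\ell_k(M_h\cap\frac\delta2\B_k)}{\ell_k(M_h)}\geq c\prod_{i=1}^k\min\Big\{1,\frac\delta{\rho_i}\Big\}\geq c\,\theta(h),\qquad\theta(h):=\min\Big\{\frac{\delta^k}{\beta(h)},\,\delta^{k-1}\Big\}.
\]
The two terms in the minimum correspond to whether or not all the $\rho_i$ exceed $\delta$. The function $\theta$ is nonincreasing, and $c\delta^k\leq\theta\leq1$.

Let $4h\leq H$ and $0<\eta\leq1$. We apply Lemma~\ref{key} to $f$ with $r=\delta/2$, which is possible because $T_{4h}\cap\{|y|<\delta/2\}\subset\delta\B_d$. We also apply it to $g$, with $r=\infty$ and the two factors interchanged. This gives
\begin{align}
\alpha(h)\geq(1-\eta)\alpha(4h)\ &\Longrightarrow\ \theta(\eta h)\beta(\eta h)^2\leq C\eta^{k+1}h^{k-m}\alpha(h)^2,\label{I}\\
\beta(h)\geq(1-\eta)\beta(4h)\ &\Longrightarrow\ \alpha(\eta h)^2\leq C\eta^{m+1}h^{m-k}\beta(h)^2.\label{II}
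\end{align}
When $m=0$, \eqref{I} is asserted only for $\eta=1$.

If $k>m$, then \eqref{I} with $\eta=1$ gives $\beta(h)^2\leq C\delta^{-k}h$. The lemma then holds with $h=cH\delta^{k(2d+3)}$. Assume from now on that $k\leq m$. Put $q=k+1$ if $k<m$, and $q=2k+2$ if $k=m$.

\emph{(b) The number of steps needed to halve $\beta$.} We claim that, for $H'\leq H$ and every integer $n\geq1$,
\begin{equation}\label{halve}
\beta(4^{-4n}H')\geq\tfrac12\beta(H')\ \Longrightarrow\ n^q\,\theta(H')\leq C .
\end{equation}
Write $\beta_*=\beta(H')$ and $\theta_*=\theta(H')$. On $[4^{-4n}H',H']$ we have $\beta_*/2\leq\beta\leq\beta_*$ and $\theta\geq\theta_*$. All heights used below lie in this interval.

One of the heights $h=4^{-j}H'$, $1\leq j\leq n$, satisfies $\beta(h)/\beta(4h)\geq2^{-1/n}\geq1-1/n$. Put $h_1=h/n\geq4^{-2n}H'$. By \eqref{II} with $\eta=1/n$,
\begin{equation}\label{alpha}
\alpha(h_1)^2\leq Cn^{-k-1}h_1^{m-k}\beta_*^2 .
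\end{equation}
Inserting this in \eqref{I}, at height $h_1$ and with $\eta=1$, gives $\theta_*\leq Cn^{-k-1}$. This proves \eqref{halve} when $k<m$.

When $k=m$ we gain a second factor. Put $\tilde\alpha=\alpha^{2/(k+1)}$. One of the heights $h_2=4^{-j}h_1$, $1\leq j\leq n$, satisfies $\tilde\alpha(4h_2)-\tilde\alpha(h_2)\leq\tilde\alpha(h_1)/n$. Let
\[
\eta=\min\Big\{1,\frac{(k+1)\tilde\alpha(h_1)}{n\,\tilde\alpha(h_2)}\Big\}\geq\frac1n .
\]
If $\eta<1$, then $\tilde\alpha(h_2)/\tilde\alpha(4h_2)\geq1-\eta/(k+1)$, and Bernoulli's inequality gives $\alpha(h_2)\geq(1-\eta)\alpha(4h_2)$. If $\eta=1$, this last inequality is trivial. By \eqref{I} and \eqref{alpha},
\[
\theta_*\beta_*^2\leq C\big(\eta\,\tilde\alpha(h_2)\big)^{k+1}\leq Cn^{-k-1}\alpha(h_1)^2\leq Cn^{-2k-2}\beta_*^2 .
\]
This completes the proof of \eqref{halve}.

\emph{(c) Iteration.} By \eqref{halve}, dividing the height $H'$ by $\exp(C\theta(H')^{-1/q})$ reduces $\beta$ by a factor of at least two. Start from $H$ and repeat. After $j$ repetitions we have $\beta\leq C2^{-j}$, and hence $\theta^{-1}\leq C2^{-j}\delta^{-k}+\delta^{1-k}$. The required bound on $\ell_k(M_h)$ is reached after at most $C\log(1/\delta)$ repetitions. The final height $h$ satisfies
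\[
\log\frac Hh\leq C\sum_{j\geq0}(2^{-j}\delta^{-k})^{1/q}+C\delta^{-(k-1)/q}\log\frac1\delta\leq C\delta^{-k/q}.
\]
It remains to check that $k/q\leq\kappa_d$. If $k<m$, then $d\geq3$ and $k+1\leq\lceil d/2\rceil$, so this holds. If $k=m$, then $k/q=1/4$ for $d=2$, and $k/q<1/2\leq\kappa_d$ for $d\geq4$.
\end{proof}

\begin{Lemma}\label{local}
There is $h$ with $\exp(-C\delta^{-\kappa_d})\leq h\leq1$ and $T_h\subset\frac\delta2\bar\B_d$.
\end{Lemma}

\begin{proof}
For $k=d,d-1,\dots,0$ we find a height $H_k\in[\exp(-C\delta^{-\kappa_d}),h_0]$ such that $T_{H_k}$ lies within distance $(d-k)\delta/(2d)$ of a $k$-dimensional subspace. The case $k=0$ is the lemma. For $k=d$ take $H_d=h_0$.

Given $H_k$ with $k\geq1$, identify the subspace with $\R^k\times\{0\}$. Let $H_{k-1}$ be the height $h$ given by Lemma~\ref{descent} with $H=H_k$. By John's lemma there is a unit vector $e\in\R^k$ with $|\langle y,e\rangle|\leq Cc_*^{1/k}\delta^{d+1}$ on $M_h$. Lemma~\ref{prelim} gives $\pi T_h\subset C\delta^{-d}M_h$. For $c_*$ small enough, $|\langle y,e\rangle|\leq\delta/(2d)$ on $T_h$. The orthogonal complement of $e$ in $\R^k$ is the next subspace.
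\end{proof}

We can now finish the proof of Theorem~\ref{upper}. Take $h$ from Lemma~\ref{local}. By \eqref{bounds}, $\mu_f\asymp\ell_d$ on $T_h$. Let $A$ be a linear map such that $AT_h$ lies between concentric balls of radii $1$ and $d$. Since $\frac h2\B_d\subset T_h\subset\B_d$, we have $\|A\|\leq2d/h$ and $\|A^{-1}\|\leq1$. Caffarelli's estimates apply to $w=h^{-1}f\circ A^{-1}$. Outside $T_h$ we have $|x|\geq h/2$ and $h|x|\leq f(x)\leq2|x|$. Together with \eqref{caff}, this gives
\[
f(x)\leq Ch^{-\gamma_0}|x|^{1+\gamma_0}\ \text{ on }\R^d,\qquad f(x)\geq ch|x|^{1+1/\gamma_0}\ \text{ on }2R\,\bar\B_d .
\]
In particular $f$ is differentiable at $0$. For $v\in\partial f(x)$, convexity gives
\[
f(x)\leq|v||x|\leq\max_{|x'|\leq2|x|}f(x').
\]
These inequalities imply \eqref{holder}. The bound on $1-|u_0|$ is in Lemma~\ref{prelim}.

For part 2, \eqref{MA} shows that the density of $\mu_w$ is a constant of order one times
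\[
p(x_0+A^{-1}x)\,\big|u_0+hA^{\top}\nabla w(x)\big|^{d-1}.
\]
Because $\|A^{-1}\|\leq1$ and $h\|A\|\leq2d$, its H\"older norm of exponent $\min\{\gamma,\gamma_0\}$ on $c\,\B_d$ is at most $C$. Hence $f$ is $\mathcal C^2$ near $0$, and $D\F(x_0)=hA^\top D^2w(0)A$ has eigenvalues between $ch$ and $C/h$. Its inverse is $D\Q(u_0)$. \qed

\section{Proof of Theorem~\ref{lower}}\label{sec:lower}

We construct a quantile potential that has, up to an exponentially small error, a corner at the rank $\bar u=e_1/2$. Two explicit barriers give a probability with this property whose density is maximal on $4\delta\B_d$. We then approximate it by uniform distributions. In this section constants depend only on $d$, and $\delta$ is small.

Let $D$ be a closed ball. For a continuous function $\phi$ on $D$ put
\[
\phi^*(u)=\max_{x\in D}\big(\langle x,u\rangle-\phi(x)\big),\qquad\omega_\phi=\nabla\phi^*\sharp\U .
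\]
For a.e.\ $u$ the maximizer is unique and equals $\nabla\phi^*(u)$. So $\omega_\phi$ is a probability on $D$ with quantile potential $\phi^*$. The next lemma is a form of the method of sub- and supersolutions. Its proof uses the first variation of the dual transport functional, as in \citet{Gan}.

\begin{Lemma}\label{sandwich}
Let $\lo$ be convex and Lipschitz on $\R^d$, and let $\hi$ be continuous on $D$, with $\lo\leq\hi$ on $D$. Let $\underline\mu\leq\overline\mu$ be finite measures on $D$ such that $\omega_{\lo}\geq\underline\mu$ and $\omega_{\hi}\leq\overline\mu$. Then there is a continuous $\phi$ on $D$ with $\lo\leq\phi\leq\hi$ and $\underline\mu\leq\omega_\phi\leq\overline\mu$.
\end{Lemma}

\begin{proof}
We minimize $J(\phi)=\int\phi^*\,d\U+\int\phi\,d\underline\mu$ over continuous functions between $\lo$ and $\hi$. Let $L_0\geq1$ be a Lipschitz constant for $\lo$. Given a competitor $\phi$, the function $\max_{|u|\leq L_0}(\langle\cdot,u\rangle-\phi^*(u))$ is $L_0$-Lipschitz and lies between $\lo$ and $\phi$. It has the same transform as $\phi$ on $\B_d$. So we may restrict to $L_0$-Lipschitz competitors, and a minimizer $\phi$ exists by the Arzel\`a--Ascoli theorem.

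For continuous $v$, uniqueness of the maximizer and dominated convergence give
\[
\frac{d}{dt}\Big|_{t=0}J(\phi+tv)=\int v\,d(\underline\mu-\omega_\phi).
\]
We may increase $\phi$ on compact subsets of $\{\phi<\hi\}$ and decrease it on compact subsets of $\{\phi>\lo\}$. Hence $\omega_\phi\leq\underline\mu\leq\overline\mu$ on the first set, and $\omega_\phi\geq\underline\mu$ on the second.

Next, suppose that $\phi_1\leq\phi_2$ and $\phi_1(x)=\phi_2(x)$. If $x$ is a maximizer for $\phi_1^*(u)$, then it is one for $\phi_2^*(u)$. So $\omega_{\phi_1}\leq\omega_{\phi_2}$ on $\{\phi_1=\phi_2\}$. It follows that $\omega_\phi\leq\omega_{\hi}\leq\overline\mu$ on $\{\phi=\hi\}$, and $\omega_\phi\geq\omega_{\lo}\geq\underline\mu$ on $\{\phi=\lo\}$.
\end{proof}

We now fix the parameters. Put $k=\lceil d/2\rceil-1$ and $q=k+1$ if $d\geq3$, and put $k=1$ and $q=4$ if $d=2$. In both cases $\kappa_d=k/q$. Let $m=d-k$, and write
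\[
x=(y,z),\qquad u=\bar u+(\xi,\zeta),\qquad y,\xi\in\R^k,\quad z,\zeta\in\R^m .
\]
Let $N$ be a large integer, and put $\varepsilon=2^{-N}$ and $s_j=2^{-j}$ for $0\leq j\leq N$. Define radii $r_j$ and a convex function $E$ on $\R^m$ by
\begin{align*}
r_j&=N^{-\frac{m+1}{2m}}s_j^{1/\nu}, & E(\zeta)&=\frac1N\Big(\frac{|\zeta|}{r_0}\Big)^{\nu}, & &\text{if }d\geq3,\\
r_j&=\frac{N+1-j}{2N^2}, & E(\zeta)&=\varepsilon\cosh(2N^2\zeta), & &\text{if }d=2,
\end{align*}
where $\nu=2m/(m-k)>2$ for $d\geq3$. With constants independent of $N$,
\begin{gather}
r_{j+1}\leq r_j\leq2r_{j+1},\qquad r_j^{2m}\leq s_j^{m-k}N^{-m-1},\qquad\sum_{j=0}^N\frac{s_j}{Nr_j}\leq C,\label{P1}\\
\sum_{j:\,r_j\leq|\zeta|}\frac{s_j}{N}\frac{|\zeta|^2}{r_j^2}\leq CE(\zeta),\label{P2}\\
\det D^2E\leq CN^qE^k .\label{P3}
\end{gather}
The first two assertions of \eqref{P1} are immediate, and they imply $r_0^2\leq1/N$. We check the others.

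For $d\geq3$, the sum in \eqref{P1} is $(Nr_0)^{-1}\sum s_j^{1-1/\nu}$, and $Nr_0\geq1$. The sum in \eqref{P2} is $N^{-1}(|\zeta|/r_0)^2\sum s_j^{1-2/\nu}$, taken over $s_j\leq(|\zeta|/r_0)^\nu$, and summing this geometric series gives the bound. For \eqref{P3}, use $\det D^2E=\nu^m(\nu-1)E^m|\zeta|^{-2m}$ and $E^{m-k}=N^{k+1}|\zeta|^{2m}$.

For $d=2$, the sum in \eqref{P1} is at most $\sum2^{1-j}(j+1)$. With $t=2N^2|\zeta|$ and $i=N+1-j$, the sum in \eqref{P2} is at most $\sum_{1\leq i\leq t}2^{i-N-1}t^2\leq\varepsilon2^tt^2\leq C\varepsilon\cosh t$. Finally, $E''=4N^4E$.

The upper barrier is the conjugate of the following function. Each of its $N+1$ dyadic scales adds a slope of only $1/N$ in the directions $\xi$.

\begin{Lemma}\label{G}
There is $\Lambda_0=\Lambda_0(d)\geq2$ such that, for every $N\geq2$, some convex $\Lambda_0$-Lipschitz function $G$ on $\bar\B_d$ satisfies
\[
\det D^2G\geq\frac{|u|^{1-d}}{a_d\Lambda_0}\ \text{ a.e.},\qquad|\xi|\leq G(u)\leq\Lambda_0\big(\varepsilon+|\xi|+E(\zeta)\big).
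\]
\end{Lemma}

\begin{proof}
Let $\chi(t)=\sqrt{1+(t-1)_+^2}-1$ and $n_j=|(\xi/s_j,\zeta/r_j)|$. Define
\[
G=|\xi|+\sum_{j=0}^N\frac{s_j}{N}\chi(n_j)+G_1+G_2+G_3,
\]
where
\[
G_1=\frac{s_N}{N}\sqrt{1+n_N^2},\qquad G_2=\big(|u-\bar u|-r_0\big)_+^2,\qquad G_3=\big(|u|^{1+1/d}-1-4\xi_1\big)_+ .
\]
Every term is convex and nonnegative. Since $0\leq\chi'\leq1$, \eqref{P1} shows that $G$ is $C$-Lipschitz.

\emph{(a) The upper bound.} On $\bar\B_d$ we have $|\xi|\leq3/2$, and
\[
\chi(n_j)\leq(n_j-1)_+\leq\frac{|\xi|}{s_j}+\frac{|\zeta|^2}{r_j^2}\mathbf 1_{\{r_j\leq|\zeta|\}} .
\]
Also $\sqrt{1+n_N^2}\leq2+(n_N-1)_+$ and $G_3\leq4|\xi|$. Since $r_0^2\leq1/N$,
\[
G_2\leq2|\xi|^2+2(|\zeta|-r_0)_+^2\leq3|\xi|+\frac2N\frac{|\zeta|^2}{r_0^2}\mathbf 1_{\{r_0\leq|\zeta|\}} .
\]
Adding these bounds and using \eqref{P2} gives $G\leq C(\varepsilon+|\xi|+E(\zeta))$.

\emph{(b) The determinant.} Discarding convex terms can only decrease the Hessian determinant. Since $n_j\leq n_{j+1}\leq2n_j$, at every point one of the following holds: $2\leq n_j\leq4$ for some $j$, or $n_N<2$, or $n_0>4$.

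In the first case, the Hessian of the $j$th term of the sum is at least
\[
c\operatorname{diag}\Big(\frac{1}{Ns_j}I_k,\ \frac{s_j}{Nr_j^2}I_m\Big).
\]
In the second case the same holds for $G_1$, with $j=N$. In both cases $|\xi|\leq4s_j$. For $\xi\neq0$, the Hessian of $|\xi|$ then has $k-1$ eigenvalues equal to $1/|\xi|\geq1/(4s_j)$. By \eqref{P1},
\[
\det D^2G\geq c\,s_j^{1-k}\,\frac1{Ns_j}\Big(\frac{s_j}{Nr_j^2}\Big)^m=c\,\frac{s_j^{m-k}N^{-m-1}}{r_j^{2m}}\geq c .
\]
In the third case $|\zeta|>2r_0$, so $D^2G_2\geq I$.

Thus $\det D^2G\geq c$ a.e., which suffices where $|u|\geq1/4$. Where $|u|<1/4$ we have $\xi_1<-1/4$. There $G_3$ differs from $|u|^{1+1/d}$ by an affine function, so $\det D^2G_3=c|u|^{1-d}$.
\end{proof}

\begin{Lemma}\label{relaxed}
Let $D=\Lambda_0\bar\B_d$ and $N=\lfloor c_1\delta^{-\kappa_d}\rfloor$, where $c_1=c_1(d)$ is small enough. For small $\delta$ there is a probability $\PP_0$ whose density $p_0$ and quantile potential $\psi_0$ satisfy
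\[
\Lambda_0\mathbf 1_{4\delta\B_d}\leq p_0\leq\Lambda_0\mathbf 1_D,\qquad\psi_0(u)-\psi_0(\bar u)\geq|\xi|-C\varepsilon\quad\text{on }\bar\B_d .
\]
\end{Lemma}

\begin{proof}
Let $b(y)=2\Lambda_0+1-\sqrt{\delta^2+|y|^2}$. This function is concave and $1$-Lipschitz, and $\Lambda_0\leq b\leq2\Lambda_0+1$ for $|y|\leq\Lambda_0$. Put
\begin{align*}
\hi(x)&=\max_{|u|\leq1}\big(\langle x,u\rangle-G(u)\big),\\
\lo(x)&=\langle x,\bar u\rangle-\Lambda_0\varepsilon+\max_{|\zeta|\leq1/2}\big(\langle z,\zeta\rangle-b(y)E(\zeta)\big).
\end{align*}
Both are convex and Lipschitz on $\R^d$. Restricting the first maximum to $u=\bar u+(0,\zeta)$ with $|\zeta|\leq1/2$, and using the upper bound on $G$, shows that $\lo\leq\hi$ on $D$.

\emph{(a) The upper barrier.} Since $\partial G(\B_d)\subset D$, we have $\hi^*=G$ on $\bar\B_d$. For a Borel set $A$, let $A'$ be the set of $u\in\B_d$ at which $G$ is differentiable and $\nabla G(u)\in A$. Then
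\[
\omega_{\hi}(A)=\U(A')\leq\Lambda_0\int_{A'}\det D^2G\leq\Lambda_0\,\mu_G(A')\leq\Lambda_0\,\ell_d(A).
\]

\emph{(b) The lower barrier.} The function $E$ is radial and strictly convex, and $E(0)\leq\varepsilon$. Moreover, $|\nabla E|\geq c$ on $\{|\zeta|=1/4\}$. For $d\geq3$ this follows from $r_0^\nu\leq1/N$. For $d=2$ it follows from $2^{-N}\sinh(N^2/2)\to\infty$.

Let $x\in4\delta\B_d$. The solution $\zeta$ of $b(y)\nabla E(\zeta)=z$ has $|\nabla E(\zeta)|\leq2\delta$. For small $\delta$ it therefore satisfies $|\zeta|<1/4$ and $E(\zeta)\leq\varepsilon+\delta$. It is the unique maximizer in the definition of $\lo$, and
\[
\nabla\lo(x)=\bar u+\big(-E(\zeta)\nabla b(y),\,\zeta\big)\in\B_d .
\]
For $z\neq0$ we compute the Jacobian of this map by passing through the variables $(y,\zeta)$. Since $-D^2b\geq(c/\delta)I_k$ for $|y|\leq4\delta$, \eqref{P3} gives
\[
\det D^2\lo(x)=\frac{E(\zeta)^k\det(-D^2b(y))}{b(y)^m\det D^2E(\zeta)}\geq c\,\delta^{-k}N^{-q}\geq c\,c_1^{-q}.
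\]
Choose $c_1$ so that the right side is at least $a_d\Lambda_0$. The density of $\U$ is at least $1/a_d$ on $\B_d$. So, for Borel sets $A\subset4\delta\B_d$,
\[
\omega_{\lo}(A)\geq\U(\nabla\lo(A))\geq\frac1{a_d}\int_A\det D^2\lo\geq\Lambda_0\,\ell_d(A).
\]

\emph{(c) Conclusion.} Apply Lemma~\ref{sandwich} with $\underline\mu=\Lambda_0\ell_d|_{4\delta\B_d}$ and $\overline\mu=\Lambda_0\ell_d|_D$. Put $\PP_0=\omega_\phi$ and $\psi_0=\phi^*$. Then $\psi_0\geq\hi^*=G\geq|\xi|$. Taking $\zeta=0$ in the definition of $\lo$ gives $\lo(x)\geq\langle x,\bar u\rangle-C\varepsilon$ on $D$. Hence $\psi_0(\bar u)\leq\lo^*(\bar u)\leq C\varepsilon$.
\end{proof}

\begin{Lemma}\label{domain}
There is $R=R(d)$ such that, for small $\delta$, some open set $\X$ has volume one, has closure diffeomorphic to $\bar\B_d$, satisfies $4\delta\B_d\subset\X\subset R\,\B_d$, and has the following property. The quantile potential of its uniform distribution satisfies
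\begin{equation}\label{corner}
\psi(u)-\psi(\bar u)\geq|\langle u,e_1\rangle-\tfrac12|-\varepsilon_1\quad\text{on }\bar\B_d,\qquad\varepsilon_1=\exp(-c\delta^{-\kappa_d}).
\end{equation}
\end{Lemma}

\begin{proof}
Partition $\R^d$ into cubes of side $1/n$. Consider the cubes $I$ that do not meet $4\delta\bar\B_d$ and have $\PP_0(I)>0$. In the interior of each one, place a smooth convex body of volume $(1-1/n)\PP_0(I)/\Lambda_0$. This is possible because $p_0\leq\Lambda_0$. Together with $4\delta\bar\B_d$, these are finitely many disjoint smooth convex bodies. For large $n$ they lie in $(\Lambda_0+1)\B_d$.

Since $d\geq2$, we can join them one after another by disjoint thin tubes in that ball, smoothing the junctions and adding total volume less than $1/n$. The result is a boundary connected sum of balls, so it is diffeomorphic to $\bar\B_d$. Let $\X_n$ be its interior. The cubes that meet the boundary of $4\delta\B_d$ have total volume tending to zero, and $p_0=\Lambda_0$ on that ball. Hence $\Lambda_0\ell_d|_{\X_n}\to\PP_0$ weakly. In particular $\ell_d(\X_n)\to1/\Lambda_0$, and the uniform distributions on $\X_n$ converge weakly to $\PP_0$.

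Their quantile potentials $\psi_n$, normalized by $\psi_n(\bar u)=\psi_0(\bar u)$, are uniformly Lipschitz. Along any uniformly convergent subsequence the gradients converge a.e., so the limit is a quantile potential of $\PP_0$. By uniqueness, $\psi_n\to\psi_0$ uniformly. Fix $n$ with $|\psi_n-\psi_0|\leq\varepsilon$ and $1/(2\Lambda_0)\leq\ell_d(\X_n)\leq1$.

Finally, let $\X=t\X_n$, where $t=\ell_d(\X_n)^{-1/d}\in[1,2\Lambda_0]$. Its quantile potential is $\psi=t\psi_n$, so $\psi(u)-\psi(\bar u)\geq|\xi|-C2^{-N}$. This implies \eqref{corner}.
\end{proof}

It remains to check that this domain has the three properties in Theorem~\ref{lower}. Normalize $\psi(\bar u)=0$.

\emph{Part 1.} Write $x=(x_1,x')\in\R\times\R^{d-1}$. By \eqref{corner},
\[
\tfrac12x_1\leq\varphi(x)\leq\tfrac12x_1+|x'|+\varepsilon_1\qquad\text{if }|x_1|\leq1 .
\]
For $x\in4\delta\B_d$ and $u\in\partial\varphi(x)$ it follows that
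\[
\langle u,e_1\rangle\geq2\big(\varphi(x)-\varphi(x-\tfrac12e_1)\big)\geq\tfrac12-8\delta-2\varepsilon_1\geq\tfrac14 .
\]
This proves part 1. By Theorem~\ref{upper}, $\F$ is then a $\mathcal C^1$ diffeomorphism of $3\delta\B_d$ onto an open subset of $\B_d$. On that subset $\Q$ is single valued and is the inverse of $\F$.

\emph{Part 2.} The rank $u_*=\F(0)$ minimizes $\psi$. So $\psi(u_*)\leq0$, and \eqref{corner} gives $|\langle u_*,e_1\rangle-\frac12|\leq\varepsilon_1$. For $0<t<1$, a second use of \eqref{corner} gives $\psi((1-t)u_*)\geq t/2-2\varepsilon_1$. If $x\in\partial\psi((1-t)u_*)$, then by convexity
\[
0\geq\psi\big((1-t)u_*+t\bar u\big)\geq\tfrac t2-2\varepsilon_1+\tfrac t2x_1 .
\]
For $t=t_2:=8\varepsilon_1$ this says that $x_1\leq-1/2$.

The path $t\mapsto(1-t)u_*$ starts in the open set $\F(\delta\B_d)$ and is outside it at time $t_2$. Let $t_1\in(0,t_2]$ be its first exit time. The boundary of that set is the image under $\F$ of the sphere of radius $\delta$. Hence $|\Q((1-t_1)u_*)|=\delta$.

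\emph{Part 3.} The curve $t\mapsto\Q((1-t)u_*)$ is $\mathcal C^1$ on $[0,t_1]$, and it joins $0$ to the sphere of radius $\delta$. So at some point $\bar x\in\delta\B_d$ of this curve,
\[
\|D\Q(\F(\bar x))\|\geq\frac{\delta}{t_1}\geq\frac{\delta}{8\varepsilon_1}.
\]
Equivalently, the positive definite matrix $D\F(\bar x)$ has an eigenvalue at most $8\varepsilon_1/\delta$. By \eqref{MA} and part 1, its determinant is at least $c$. Therefore
\[
\|D\F(\bar x)\|\geq(c\delta/\varepsilon_1)^{1/(d-1)}.
\]
Decreasing $c$ and $\delta_0$ gives the bounds in the statement. \qed

\begin{thebibliography}{99}

\bibitem[Andriyanova and Chen(2016)]{AC}
Andriyanova, E., Chen, S., 2016. Boundary $C^{1,\alpha}$ regularity of potential functions in optimal transportation with quadratic cost. Anal. PDE 9, 1483--1496.

\bibitem[del Barrio and Gonz\'alez-Sanz(2023)]{BG}
del Barrio, E., Gonz\'alez-Sanz, A., 2023. Regularity of center-outward distribution functions in non-convex domains. arXiv:2303.16862.

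\bibitem[del Barrio et~al.(2020)]{BGH}
del Barrio, E., Gonz\'alez-Sanz, A., Hallin, M., 2020. A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. J. Multivariate Anal. 180, 104671.

\bibitem[Caffarelli(1990a)]{Caf90a}
Caffarelli, L.A., 1990a. A localization property of viscosity solutions to the Monge--Amp\`ere equation and their strict convexity. Ann. of Math. 131, 129--134.

\bibitem[Caffarelli(1990b)]{Caf90b}
Caffarelli, L.A., 1990b. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. Ann. of Math. 131, 135--150.

\bibitem[Caffarelli(1991)]{Caf91}
Caffarelli, L.A., 1991. Some regularity properties of solutions of Monge Amp\`ere equation. Comm. Pure Appl. Math. 44, 965--969.

\bibitem[Caffarelli(1992a)]{Caf92a}
Caffarelli, L.A., 1992a. The regularity of mappings with a convex potential. J. Amer. Math. Soc. 5, 99--104.

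\bibitem[Caffarelli(1992b)]{Caf92b}
Caffarelli, L.A., 1992b. Boundary regularity of maps with convex potentials. Comm. Pure Appl. Math. 45, 1141--1151.

\bibitem[Caffarelli(1993)]{Caf93}
Caffarelli, L.A., 1993. A note on the degeneracy of convex solutions to Monge Amp\`ere equation. Comm. Partial Differential Equations 18, 1213--1217.

\bibitem[Chen et~al.(2019)]{CLW}
Chen, S., Liu, J., Wang, X.-J., 2019. Global regularity of optimal mappings in non-convex domains. arXiv:1901.10215.

\bibitem[Chernozhukov et~al.(2017)]{CGHH}
Chernozhukov, V., Galichon, A., Hallin, M., Henry, M., 2017. Monge--Kantorovich depth, quantiles, ranks and signs. Ann. Statist. 45, 223--256.

\bibitem[Cordero-Erausquin and Figalli(2019)]{CF}
Cordero-Erausquin, D., Figalli, A., 2019. Regularity of monotone transport maps between unbounded domains. Discrete Contin. Dyn. Syst. 39, 7101--7112.

\bibitem[Figalli(2017)]{Fig17}
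Figalli, A., 2017. The Monge--Amp\`ere Equation and Its Applications. European Mathematical Society, Z\"urich.

\bibitem[Figalli(2018)]{Fig18}
Figalli, A., 2018. On the continuity of center-outward distribution and quantile functions. Nonlinear Anal. 177, 413--421.

\bibitem[Figalli and Kim(2010)]{FK}
Figalli, A., Kim, Y.-H., 2010. Partial regularity of Brenier solutions of the Monge--Amp\`ere equation. Discrete Contin. Dyn. Syst. 28, 559--565.

\bibitem[Gangbo(1994)]{Gan}
Gangbo, W., 1994. An elementary proof of the polar factorization of vector-valued functions. Arch. Rational Mech. Anal. 128, 381--399.

\bibitem[Hallin et~al.(2021)]{HBCM}
Hallin, M., del Barrio, E., Cuesta-Albertos, J., Matr\'an, C., 2021. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. Ann. Statist. 49, 1139--1165.

\bibitem[Heinz(1959)]{Heinz}
Heinz, E., 1959. \"Uber die Differentialungleichung $0<\alpha\leq rt-s^2\leq\beta<\infty$. Math. Z. 72, 107--126.

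\bibitem[Hu and Li(2026)]{HL}
Hu, S., Li, Y., 2026. Global $W^{2,1+\epsilon}$ regularity for potentials of optimal transport of non-convex planar domains. arXiv:2601.16707.

\bibitem[McCann(1995)]{McC}
McCann, R.J., 1995. Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. 80, 309--323.

\bibitem[McCann and Rakshit(2026)]{McR}
McCann, R.J., Rakshit, A., 2026. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.

\bibitem[Miura and Otto(2021)]{MO}
Miura, T., Otto, F., 2021. Sharp boundary $\varepsilon$-regularity of optimal transport maps. Adv. Math. 381, 107603.

\bibitem[Mooney(2015)]{Moo}
Mooney, C., 2015. Partial regularity for singular solutions to the Monge--Amp\`ere equation. Comm. Pure Appl. Math. 68, 1066--1084.

\bibitem[Mooney and Rakshit(2024)]{MR}
Mooney, C., Rakshit, A., 2024. Sobolev regularity for optimal transport maps of non-convex planar domains. SIAM J. Math. Anal. 56, 4742--4758.

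\bibitem[Pogorelov(1978)]{Pog}
Pogorelov, A.V., 1978. The Minkowski Multidimensional Problem. Winston, Washington.

\bibitem[Wang and Li(2027)]{WL}
Wang, Q., Li, W., 2027. A singular Monge--Amp\`ere equation and the center-outward median. arXiv:2612.45031.

\end{thebibliography}

\end{document}
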